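# Limits on the decay rates of the randomized Gauss–Seidel method and its extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li showed that the mean error of the randomized Gauss–Seidel method decays along each singular vector of $A$ at a rate fixed by the corresponding singular value. We ask how much of this survives in a single run, where the rates are those of the singular values of the random iteration matrix. For every $A$, we bound the mean square of the product of the $p$ largest of these from below by $\Phi_p^k$, where $k$ is the number of steps and $\Phi_p$ is an explicit function of the singular values of $A$. For every prescribed spectrum, $\Phi_p$ is optimal up to an additive error that vanishes as the stable rank grows. For well-conditioned matrices of large rank with suitably spread columns, it is also the almost sure factor, up to a vanishing error. As a consequence, the Leventhal–Lewis bound does not extend from the smallest singular value to the others, even for matrices of full column rank. Corresponding results are proved for the extended method.

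## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ of rank $r$ and $b\in\mathbb R^m$, consider the linear least squares problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2 .$$
The randomized Gauss–Seidel (RGS) method solves it using one column of $A$ per step. Let $\lambda_1\le\dots\le\lambda_r$ be the nonzero eigenvalues of $A^TA/\|A\|_F^2$. Leventhal and Lewis [2] proved that the mean square error of $Ax_k$ contracts by the factor $1-\lambda_1$, as Strohmer and Vershynin [3] had done for the randomized Kaczmarz (RK) method. Ma, Needell and Ramdas [4] introduced the extended method (REGS), which reaches the minimum norm solution for any rank, and Du [5] sharpened its analysis.

Later work examined the other singular values. Following Jiao, Jin and Lu [6] and Steinerberger [7], Zhang and Li [1] showed that the $i$th singular component of the mean RGS error is multiplied by exactly $1-\lambda_i$ at each step. They concluded that the error decays at different rates in different singular spaces. Chen and Nakatsukasa [8] studied such components for stochastic gradient descent. Paquette, Lee, Pedregosa and Paquette [9] found its limiting loss curve on large random problems, together with a threshold beyond which $\lambda_1$ alone no longer sets the rate.

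These results concern the mean error or a single trajectory. In a single run, the error is multiplied by a product $M_k$ of random projections, and the different rates are the decay rates $\theta_1\le\dots\le\theta_r$ of the squared singular values of $M_k$. For isotropic directions, $M_k$ is essentially a product of truncated Haar matrices, whose rates [10, 11] and singular value distribution [12, 13] are known. We are not aware of such results for a fixed matrix with unequal singular values.

In this paper, we determine how far the law in [1] carries over to $M_k$. For $1\le p<r$ put $s_p=\lambda_1+\dots+\lambda_p$ and
$$
\varphi(y)=\Big(\sum_i\lambda_i(1-y_i)\Big)^2+\Big(\sum_i\lambda_i\sqrt{y_i(1-y_i)}\Big)^2,\qquad
\Phi_p=\max_{y\in[0,1]^r,\ \sum_i y_i=p}\varphi(y).
$$
Our results are as follows.

- For every $A$, the factor per step by which $M_k$ contracts $p$-dimensional volumes in mean square lies in $[\Phi_p,\,1-s_p]$ (Theorem 2).
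- For every spectrum, the upper end is attained, and the lower end is attained up to $4(\sum_i\lambda_i^2)^{1/3}$ (Theorem 3).
- For large rank, bounded condition number and spread columns, $e^{-(\theta_1+\dots+\theta_p)}=\Phi_p+o(1)$ (Theorem 4). This covers sufficiently wide matrices with Haar singular vectors (Theorem 7).
- The bound of [2] gives $\theta_1\ge\lambda_1$, and [1] suggests $\theta_p\approx2\lambda_p$. Yet $\theta_p<0.92\lambda_p$ can occur, even for full column rank (Theorem 8).

The identities in [1] are unaffected. What fails is their reading as statements about a single run.

Section 2 fixes the notation. Sections 3 and 4 treat the RGS and REGS methods, and Section 5 gives the examples.

## 2. Notations and preliminaries

We write $A_{(j)}$ and $A^{(i)}$ for the columns and rows of $A$, $\mathcal R(A)$ for its column space, $e_{(j)}$ for the coordinate vectors, and $x_\star=A^\dagger b$. We assume that $r\ge2$ and that no row or column is zero. Singular values $\sigma_i(\cdot)$ are ordered decreasingly, whereas the $\lambda_i$ increase. The compound matrix $\Lambda^pM$ consists of the $p\times p$ minors of $M$. It is multiplicative, and $\|\Lambda^pM\|_2=\sigma_1(M)\cdots\sigma_p(M)$.

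Let $T_k$ be a product of $k$ i.i.d. matrices from a finite set. By Kingman's theorem [14], almost surely
$$
\lim_{k\to\infty}\tfrac1k\log\|\Lambda^pT_k\|_2^2=\inf_k\tfrac1k\,\mathbb E\log\|\Lambda^pT_k\|_2^2=:-\Theta_p. \tag{1}
$$
Hence the *decay rates* $\theta_p=-\lim\frac1k\log\sigma_p^2(T_k)$ exist and are deterministic, possibly $+\infty$. They are nondecreasing in $p$, and $\Theta_p=\theta_1+\dots+\theta_p$.

The first lemma is classical (see [15]). We include a proof because our factors are singular.

**Lemma 1.** *Suppose the factors are block triangular with two diagonal blocks, and let $T_k^0$ be the product with the off-diagonal blocks deleted. Then $\|\Lambda^pT_k^0\|_2\le\|\Lambda^pT_k\|_2$, and the two products have the same decay rates.*

**Proof.** Multiply the off-diagonal blocks by $t\in\mathbb C$ to obtain a product $T_k^t$. For $t\ne0$, it is similar to $T_k$ through a fixed matrix, which is unitary if $|t|=1$. Averaging the polynomial $\Lambda^pT_k^t$ over $|t|=1$ gives the inequality. By (1), $-\Theta_p$ is upper semicontinuous in $t$. It is constant for $t\neq0$, so its value at $0$ is at least that constant. The inequality gives the converse. ∎

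The choice $y=(1,\dots,1,0,\dots,0)$ gives $\Phi_p\ge(1-s_p)^2$. The next lemma reduces $\Phi_p$ to two variables and decides when equality holds.

**Lemma 2.** *Let $L(u,\nu)=u+(r-2p)\nu+\sum_i\sqrt{\lambda_i^2-2u\lambda_i\nu+\nu^2}$. Then*
$$2\sqrt{\Phi_p}=\max_{|u|\le1}\ \min_{\nu\in\mathbb R}L(u,\nu). \tag{2}$$
*Moreover, $\Phi_p=(1-s_p)^2$ if and only if*
$$\sum_i\frac{\nu\lambda_i}{|\lambda_i-\nu|}\le1\quad\text{for some }\nu\in(\lambda_p,\lambda_{p+1}). \tag{3}$$

**Proof.** Put $\zeta_i=1-2y_i+2\mathrm i\sqrt{y_i(1-y_i)}$, so that $2\sqrt{\varphi(y)}=|1+\sum_i\lambda_i\zeta_i|$. We may let the $\zeta_i$ range over the closed unit disc subject to $\sum_i\operatorname{Re}\zeta_i=r-2p$, since giving every imaginary part its largest value cannot decrease the modulus. Write $|w|=\max_\beta\operatorname{Re}(e^{-\mathrm i\beta}w)$. For fixed $\beta$, Lagrange duality shows that the maximum over $\zeta$ is $\min_\nu L(\cos\beta,\nu)$. This proves (2).

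The function $L$ is concave in $u$, and convex and uniformly coercive in $\nu$, so it has a saddle point. The minimum of $L(1,\cdot)$ is $2(1-s_p)$, attained exactly on $[\lambda_p,\lambda_{p+1}]$. Thus $\Phi_p=(1-s_p)^2$ if and only if $u=1$ maximizes $L(\cdot,\nu)$ for some $\nu$ in this interval. The left derivative at $u=1$ is $1-\sum_i\nu\lambda_i/|\lambda_i-\nu|$, which is $-\infty$ at the endpoints. This gives (3). ∎

## 3. Decay rates of the RGS method

We recall the method in Algorithm 1 and the known results in Theorem 1.

**Algorithm 1 (RGS).** Given $x_0$, for $k=1,2,\dots$:

1. Select $j$ with probability $\|A_{(j)}\|_2^2/\|A\|_F^2$.
2. Set $x_k=x_{k-1}-\dfrac{A_{(j)}^T(Ax_{k-1}-b)}{\|A_{(j)}\|_2^2}\,e_{(j)}$.

Let $a=A_{(j)}/\|A_{(j)}\|_2$ be the selected unit column. Using the left singular vectors, we identify $\mathcal R(A)$ with $\mathbb R^r$ so that
$$H:=\mathbb E[aa^T]=\operatorname{diag}(\lambda_1,\dots,\lambda_r).$$
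Then $Ax_k-Ax_\star=M_k(Ax_0-Ax_\star)$, where $M_k$ is a product of $k$ independent copies of $I-aa^T$.

From now on, $\theta_p$ and $\Theta_p$ refer to $M_k$. By the Courant–Fischer theorem, $\theta_p$ is the best rate that holds uniformly on a subspace of initial errors of codimension $p-1$, even if the subspace is chosen after the run. We also put $\rho_p=\lim_k(\mathbb E\|\Lambda^pM_k\|_2^2)^{1/k}$. Jensen's inequality gives $e^{-\Theta_p}\le\rho_p$.

**Theorem 1** ([2, 1]). *For every $v\in\mathbb R^r$, $\mathbb E\|M_kv\|_2^2\le(1-\lambda_1)^k\|v\|_2^2$. Moreover, $\mathbb E[M_k]=(I-H)^k$.*

We now give the lower bound. The upper bound that accompanies it is the argument of [2] applied to compound matrices.

**Theorem 2.** *For every $A$, every $1\le p<r$ and every $k\ge1$,*
$$\Phi_p^k\le\mathbb E\big[\sigma_1^2(M_k)\cdots\sigma_p^2(M_k)\big]\le\binom rp(1-s_p)^k .$$
*In particular, $\Phi_p\le\rho_p\le1-s_p$ and $\Theta_p\ge-\log(1-s_p)$.*

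**Proof.** The matrix $P=\Lambda^p(I-aa^T)$ is an orthogonal projection, indexed by the $p$-subsets $S$ of $\{1,\dots,r\}$. Its nonzero entries are
$$P_{S,S}=\sum_{i\notin S}a_i^2,\qquad P_{S,\,S-i+j}=\pm a_ia_j\quad(i\in S,\ j\notin S).$$
So $\mathbb E[P]$ is diagonal with largest entry $1-s_p$, and $\mathbb E\|P\omega\|_2^2\le(1-s_p)\|\omega\|_2^2$ for all $\omega$. Iterating and summing over a basis gives the upper bound.

For the lower bound, let $\mathcal T(X)=\mathbb E[PXP]$. This operator is an average of orthogonal projections for the Frobenius inner product, so it is positive semidefinite. Let $\Psi=\operatorname{diag}(\psi_S)$ with $\psi_S\ge0$ and $\sum_S\psi_S^2=1$. Writing $\widehat M=\Lambda^pM_k$, Jensen's inequality gives
$$\langle\Psi,\mathcal T\Psi\rangle^k\le\langle\Psi,\mathcal T^k\Psi\rangle=\mathbb E\langle\Psi\widehat M,\widehat M\Psi\rangle\le\mathbb E\|\widehat M\|_2^2 .$$
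Regard $\psi_S^2$ as the law of a random set $S$. The entries of $P$ show that
$$
\langle\Psi,\mathcal T\Psi\rangle=\mathbb E\sum_{i,j}a_i^2a_j^2\,C_{ij},\qquad
C_{ij}=\Pr(i,j\notin S)+\sum_{S\ni i,\ S\not\ni j}\psi_S\psi_{S-i+j}. \tag{4}
$$

Fix $y\in(0,1)^r$ with $\sum_iy_i=p$. By [16], there are weights $w_i>0$ for which the law $\psi_S^2\propto\prod_{i\in S}w_i$ satisfies $\Pr(i\in S)=y_i$. For $i\ne j$, let $\pi$ be the joint law of the indicators of $i\in S$ and $j\in S$. Let $e_l$ be the elementary symmetric polynomials in the other $r-2$ weights. Then
$$(\pi_{00},\pi_{10},\pi_{01},\pi_{11})\propto(e_p,\ w_ie_{p-1},\ w_je_{p-1},\ w_iw_je_{p-2}),\qquad C_{ij}=\pi_{00}+\sqrt{\pi_{10}\pi_{01}} .$$
Newton's inequality $e_pe_{p-2}\le e_{p-1}^2$ shows that $\delta:=y_iy_j-\pi_{11}=\pi_{10}\pi_{01}-\pi_{00}\pi_{11}\ge0$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
C_{ij}&=(1-y_i)(1-y_j)-\delta+\sqrt{\big(y_i(1-y_j)+\delta\big)\big(y_j(1-y_i)+\delta\big)}\\
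&\ge(1-y_i)(1-y_j)+\sqrt{y_i(1-y_i)}\sqrt{y_j(1-y_j)} .
\end{aligned}
$$
For $i=j$, the last expression equals $1-y_i=C_{ii}$. Substituting in (4) and using $\mathbb E[a_i^2]=\lambda_i$, we get
$$\langle\Psi,\mathcal T\Psi\rangle\ge\mathbb E\Big(\sum_ia_i^2(1-y_i)\Big)^2+\mathbb E\Big(\sum_ia_i^2\sqrt{y_i(1-y_i)}\Big)^2\ge\varphi(y).$$
The supremum over such $y$ is $\Phi_p$, by continuity. ∎

**Remark 1.** Arguing from the mean, as in [1], gives only the lower bound $(1-s_p)^{2k}$. By Lemma 2, Theorem 2 is exponentially stronger unless the gap condition (3) holds. For equal singular values, $y_i=p/r$ gives $\Phi_p=1-s_p$, so the two ends meet. The matrices $\Psi$ used above are the paired states of Bardeen, Cooper and Schrieffer [17] with a fixed number of pairs.

**Remark 2.** Theorem 2 yields $\theta_p\ge\frac1p\log\frac1{1-s_p}\ge\frac{s_p}{p}$. If $\lambda_r/\lambda_1\le K$, it follows that $\theta_{r-1}/\lambda_{r-1}\ge K^{-1}\log(r/K)$. So on every well-conditioned family of growing rank, $\theta_{r-1}$ exceeds the prediction $2\lambda_{r-1}$ by an unbounded factor.

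**Theorem 3.** *Let $\lambda_1\le\dots\le\lambda_r$ be any positive numbers with sum $1$.*

1. *For $A=H^{1/2}$, we have $\rho_p=1-s_p$ for all $p<r$.*
2. *If the columns of $A$ are the $2^r$ vectors $H^{1/2}\xi$ with $\xi\in\{\pm1\}^r$, then $\rho_p\le\Phi_p+4(\sum_i\lambda_i^2)^{1/3}$ for all $p<r$.*

*Both matrices have the prescribed values $\lambda_i$.*

**Proof.** In the first case, with probability $(1-s_p)^k$ none of the first $p$ columns is selected, and then $\|\Lambda^pM_k\|_2=1$.

In the second case, $a_i^2=\lambda_i$, and averaging over the signs shows that $\mathcal T$ preserves diagonal matrices. It acts on them as a symmetric matrix with nonnegative entries. Since $\mathbb E\|\Lambda^pM_k\|_F^2=\operatorname{tr}\mathcal T^k(I)$, we obtain from (4) that
$$\rho_p\le\sum_{i,j}\lambda_i\lambda_jC_{ij},$$
where $\psi$ is a nonnegative unit eigenvector for the largest eigenvalue.

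We use the conditioning method of Raghavendra and Tan [18], which Brandão and Harrow [19] applied to quantum ground states. Let $X_i$ be the indicator of $i\in S$. Fix a set $J$ of indices, and let $\pi^{ij}$ be the law of $(X_i,X_j)$ given $X_J$. Put $G(\pi)=\pi_{00}+\sqrt{\pi_{10}\pi_{01}}$. For $i,j\notin J$, exchanging $i$ and $j$ does not change $X_J$, so the Cauchy–Schwarz inequality gives $C_{ij}\le\mathbb E\,G(\pi^{ij})$. For the remaining pairs we use $C_{ij}\le1$.

The function $G$ is a quadratic form of norm one in the vector $\sqrt\pi$. Hence
$$|G(\pi)-G(\pi')|\le2\|\sqrt\pi-\sqrt{\pi'}\|_2\le2\sqrt{\mathrm{KL}(\pi\,\|\,\pi')}.$$
Take $\pi'$ to be the product of the conditional marginals $y_i=\mathbb E[X_i\mid X_J]$. These sum to $p$, so the corresponding values of $G$, weighted by $\lambda_i\lambda_j$, sum to $\varphi(y)\le\Phi_p$. With $\mathcal I$ denoting mutual information, we get
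$$\rho_p\le\Phi_p+2\sum_{i\in J}\lambda_i+2\Big(\sum_{i,j}\lambda_i\lambda_j\,\mathcal I(X_i;X_j\mid X_J)\Big)^{1/2}.$$
Let $J$ consist of the first $t$ terms of an i.i.d. sequence with law $\lambda$. By the chain rule, the expectations of the last sum over $t=0,\dots,T-1$ add up to at most $\log2$. So for some $t\le T-1$,
$$\rho_p\le\Phi_p+2t\sum_i\lambda_i^2+2T^{-1/2}.$$
The choice $T=\lceil(\sum_i\lambda_i^2)^{-2/3}\rceil$ finishes the proof. ∎

No almost sure lower bound can hold for all matrices, because RGS terminates when the columns are orthogonal. To state the almost sure result, define
$$
\varepsilon(A)=\sup_{\|B\|_2\le1}\mathbb E\,\big|a^TBa-\operatorname{tr}(HB)\big|,\qquad
c(A)=\min_{j,l}\frac{|A_{(j)}^TA_{(l)}|}{\|A_{(j)}\|_2\|A_{(l)}\|_2}.
$$

**Theorem 4.** *Consider a sequence of matrices with $r\to\infty$, $\lambda_r/\lambda_1\le K$ for a fixed $K$, $c(A)>0$, and $\varepsilon(A)\log(e/c(A))\to0$. Then*
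$$\max_{1\le p<r}\Big(\big|e^{-\Theta_p}-\Phi_p\big|+\big|\rho_p-\Phi_p\big|\Big)\to0 .$$

**Proof.** Fix $\eta\in(0,1/10)$ and define $R$ by $2Ke^{-R}=\eta^2$. Split the indices into at most $1+\eta^{-1}\log K$ blocks, within which the $\lambda_i$ differ by a factor of at most $e^\eta$. Let $\mathcal Z$ be the set of $z\in[-R,R]^r$ that are constant on blocks. For $x\in[0,1]^r$, let $\bar x$ be its blockwise average, and put
$$h(z,x)=\Big(\sum_i\lambda_i(1-x_i)\Big)^2+\Big(\sum_i\lambda_ix_ie^{-z_i}\Big)\Big(\sum_i\lambda_i(1-x_i)e^{z_i}\Big).$$
For $z\in\mathcal Z$, we have
$$
e^{-2\eta}h(z,\bar x)\le h(z,x)\le e^{2\eta}h(z,\bar x),\qquad h(z,x)\ge\varphi(x),\qquad\varphi(\bar x)\ge e^{-2\eta}\varphi(x). \tag{5}
$$
The second relation is the Cauchy–Schwarz inequality, and the third uses the concavity of $\sqrt{x(1-x)}$. Note also that $\varphi\le1$.

For an $r\times p$ matrix $Y$, let $D_Y(z)=\det(Y^TQY)$ with $Q=\operatorname{diag}(e^{z_i})$. If $Y$ has rank $p$, let $\Pi$ be the orthogonal projection onto $\mathcal R(Q^{1/2}Y)$. Then $x_Y(z):=\nabla\log D_Y(z)$ is the diagonal of $\Pi$, so it lies in $[0,1]^r$ and sums to $p$.

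*Step 1: one iteration.* Let $Y$ have rank $p$, and put $Y'=(I-aa^T)Y$ and $g(z)=D_{Y'}(z)/D_Y(z)$. The ratio $g$ depends on $Y$ only through its range. We may therefore take $Y=[Y_0,v]$ with orthonormal columns and $Y_0^Ta=0$. Then $Y'=[Y_0,v']$, where $v'\perp Y_0$ and $\|v'\|_2^2=1-(a^Tv)^2$. The number $g(z)$ is the ratio of the squared $Q$-distances of $v'$ and $v$ from $\mathcal R(Y_0)$. Hence
$$e^{-2R}\big(1-(a^Tv)^2\big)\le g(z)\le e^{2R}\qquad(z\in\mathcal Z). \tag{6}$$

Next, change basis so that $X=Q^{1/2}Y$ has orthonormal columns. Put $u=Q^{1/2}a$, $w=X^TQ^{-1/2}a$ and $N=I-X^Tuw^T$. Splitting $Q^{1/2}Y'=X-uw^T$ by $\Pi$ and $I-\Pi$ gives
$$g(z)=\det\big(N^TN+\|(I-\Pi)u\|_2^2\,ww^T\big)=(\det N)^2+\|(I-\Pi)u\|_2^2\,\|w\|_2^2,$$
because $N^Tw=(\det N)w$. With $B=Y(Y^TQY)^{-1}Y^T$, this reads
$$g(z)=\big(a^T(I-BQ)a\big)^2+(a^TBa)\big(a^T(Q-QBQ)a\big).$$
Replacing each of the three quadratic forms by its mean gives exactly $h(z,x_Y(z))$.

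The three matrices have norm at most $e^R$. Since $B(z)-B(\tilde z)=B(z)(\tilde Q-Q)B(\tilde z)$, they are Lipschitz from the maximum norm to the spectral norm, with a constant depending only on $R$. We apply Markov's inequality on a sufficiently fine net of $\mathcal Z$, whose size depends only on $\eta$ and $K$. It shows that $|g(z)-h(z,x_Y(z))|\le\eta/2$ for all $z\in\mathcal Z$, except with probability $C\varepsilon(A)$, where $C=C(\eta,K)$.

If $Y'$ has rank $p$, its range shares a $(p-1)$-dimensional subspace with that of $Y$. So the two projections $\Pi$ differ by a difference of two rank-one projections, and $\|x_Y(z)-x_{Y'}(z)\|_1\le2$. Also $\lambda_r\le K/r$. Consequently, for large $r$ and outside an event of probability $C\varepsilon(A)$, either $Y'$ has rank less than $p$ or
$$|g(z)-h(z,x_{Y'}(z))|\le\eta\quad\text{for all }z\in\mathcal Z. \tag{7}$$
This estimate is uniform in $Y$ and $p$.

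*Step 2: the upper bound.* Define
$$U^+(Y)=\max_{z\in\mathcal Z}\ D_Y(z)\prod_i(1+e^{2z_i})^{-1/2}.$$
Suppose that $Y'$ has rank $p$, since otherwise $U^+(Y')=0$. Let $z$ be a maximizer for $Y'$, so that $U^+(Y')\le g(z)U^+(Y)$, and put $x=x_{Y'}(z)$.

If $|z_i|<R$, optimality gives $\bar x_i=e^{2z_i}/(1+e^{2z_i})$. Then both $\bar x_ie^{-z_i}$ and $(1-\bar x_i)e^{z_i}$ equal $\sqrt{\bar x_i(1-\bar x_i)}$. If $z_i=\pm R$, the one-sided optimality condition shows that both are at most $e^{-R}$. Therefore
$$h(z,\bar x)\le\varphi(\bar x)+2e^{-R}\le\Phi_p+\eta .$$
By (5), we have $g(z)\le\Phi_p+8\eta$ whenever (7) holds. Together with (6), this gives
$$\mathbb E\,U^+(Y')\le\big(\Phi_p+8\eta+Ce^{2R}\varepsilon(A)\big)U^+(Y).$$
Now $U^+(Y)$ and $\det(Y^TY)$ are comparable, with constants independent of $Y$. Iterating and summing over the matrices $Y$ formed by $p$ coordinate vectors, we conclude that
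$$\rho_p\le\Phi_p+8\eta+Ce^{2R}\varepsilon(A). \tag{8}$$

*Step 3: the lower bound.* Let $y$ be the blockwise average of a maximizer in the definition of $\Phi_p$. By (5), $\varphi(y)\ge e^{-2\eta}\Phi_p$. In the spirit of the capacity of Gurvits [20], define
$$U^-(Y)=\min_{z\in\mathcal Z}\ D_Y(z)\,e^{-y^Tz}.$$
Choose $Y_1$ with orthonormal columns perpendicular to the first selected column, and put $Y_k=M_kY_1$. The range of $Y_k$ is perpendicular to the $k$th selected column. Bessel's inequality and (6) therefore give $g\ge e^{-2R}c(A)^2$ at every later step. In particular, the rank stays $p$.

Consider such a step $Y\mapsto Y'$. Let $z$ be a minimizer for $Y'$, so that $U^-(Y')\ge g(z)U^-(Y)$, and put $x=x_{Y'}(z)$. Optimality forces $z_i=R$ where $\bar x_i<y_i$, and $z_i=-R$ where $\bar x_i>y_i$. Let
$$\Delta=\sum_i(y_i-\bar x_i)_+=\sum_i(\bar x_i-y_i)_+ .$$
Both factors in the second term of $h(z,\bar x)$ are at least $\lambda_1\Delta e^R$. If $\lambda_1\Delta\ge e^{-R}$, then $h(z,\bar x)\ge1\ge\Phi_p$. Otherwise $\sum_i\lambda_i|\bar x_i-y_i|\le2K\lambda_1\Delta\le\eta^2$. Since $|\sqrt{x(1-x)}-\sqrt{y(1-y)}|\le\sqrt{|x-y|}$ on $[0,1]$, we then have
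$$h(z,\bar x)\ge\varphi(\bar x)\ge\varphi(y)-2\eta^2-\eta .$$
In both cases, $g(z)\ge\Phi_p-8\eta$ whenever (7) holds.

If $\Phi_p>8\eta$, the expected increment of $\log U^-$ is thus at least $\log(\Phi_p-8\eta)-2C\varepsilon(A)(R-\log c(A))$. Also, $\log U^-(Y_k)$ is at most $\log\|\Lambda^pM_k\|_2^2$. By (1),
$$e^{-\Theta_p}\ge(\Phi_p-8\eta)\exp\big(-2C\varepsilon(A)(R-\log c(A))\big). \tag{9}$$
This is trivial if $\Phi_p\le8\eta$.

Combine (8) and (9) with $e^{-\Theta_p}\le\rho_p$. Letting $r\to\infty$ and then $\eta\to0$ proves the theorem. ∎

**Remark 3.** Theorem 4 also gives the individual rates in the bulk. Suppose in addition that the empirical distribution of the numbers $r\lambda_i$ converges to $\mu$. By (2), $\Phi_{\lfloor xr\rfloor}\to F(x)$ for $0<x<1$, where
$$2\sqrt{F(x)}=\max_{|u|\le1}\min_\nu\Big\{u+(1-2x)\nu+\int\sqrt{t^2-2ut\nu+\nu^2}\,d\mu(t)\Big\}.$$
Since $\Theta_p$ is convex in $p$, we get $r\theta_{\lfloor xr\rfloor}\to-F'(x)/F(x)$ wherever $F$ is differentiable. For equal singular values, the limit is $1/(1-x)$, in agreement with the isotropic case [10, 11].

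The errors in Theorems 3 and 4 are additive. For bounded condition number they are informative when $p$ is a fixed fraction of $r$, and they do not determine the rates for fixed $p$.

## 4. Decay rates of the REGS method

We use the form of the method given by Du [5].

**Algorithm 2 (REGS).** Given $x_0$ and $z_0\in\mathcal R(A^T)$, for $k=1,2,\dots$:

1. Compute $x_k$ by one step of Algorithm 1.
2. Independently, select $i$ with probability $\|A^{(i)}\|_2^2/\|A\|_F^2$.
3. Set $z_k=z_{k-1}-\dfrac{A^{(i)}(z_{k-1}-x_k)}{\|A^{(i)}\|_2^2}(A^{(i)})^T$.

**Theorem 5** ([1]). *If $v$ is a right singular vector corresponding to $\lambda_i$, then*
$$\mathbb E\langle z_k-x_\star,v\rangle=(1-\lambda_i)^k\big(\langle z_0-x_\star,v\rangle+k\lambda_i\langle x_0-x_\star,v\rangle\big).$$

Let $\widetilde M_k$ be the linear map on $\mathcal R(A)\times\mathcal R(A^T)$ that sends $(Ax_0-Ax_\star,\,z_0-x_\star)$ to $(Ax_k-Ax_\star,\,z_k-x_\star)$. Denote its decay rates by $\tilde\theta_p$ and their partial sums by $\widetilde\Theta_p$. Theorems 1 and 5 show that the mean of $\widetilde M_k$ has each eigenvalue $(1-\lambda_i)^k$ twice.

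**Theorem 6.** *For every $A$, the rates $\tilde\theta_1,\dots,\tilde\theta_{2r}$ are the RGS rates of $A$ and $A^T$, merged in increasing order. Moreover,*
$$\mathbb E\|\Lambda^{2p}\widetilde M_k\|_2^2\ge\Phi_p^{2k}\qquad(1\le p<r).$$
*If both $A$ and $A^T$ satisfy the assumptions of Theorem 4, then $\max_{1\le p<r}|e^{-\widetilde\Theta_{2p}}-\Phi_p^2|\to0$.*

**Proof.** From Algorithm 2,
$$z_k-x_\star=\Big(I-\frac{(A^{(i)})^TA^{(i)}}{\|A^{(i)}\|_2^2}\Big)(z_{k-1}-x_\star)+\frac{(Ax_k-Ax_\star)_i}{\|A^{(i)}\|_2^2}(A^{(i)})^T .$$
Thus $\widetilde M_k$ is block triangular. Its diagonal blocks are the RGS matrices $M_k$ of $A$ and $M_k'$ of $A^T$, which are independent. Lemma 1 gives the first assertion and the inequality
$$\|\Lambda^{2p}\widetilde M_k\|_2\ge\|\Lambda^pM_k\|_2\,\|\Lambda^pM'_k\|_2 .$$
The lower bound now follows from Theorem 2, since $A$ and $A^T$ have the same $\Phi_p$.

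Finally, $\widetilde\Theta_{2p}=\min_{i+j=2p}(\Theta_i(A)+\Theta_j(A^T))$, where $\Theta_0=0$ and $\Theta_r=\infty$. Theorem 4 gives $e^{-\Theta_j(A^T)}=e^{-\Theta_j(A)}+o(1)$ uniformly in $j$. By the convexity of $\Theta_j(A)$ in $j$, it follows that $e^{-\widetilde\Theta_{2p}}=e^{-2\Theta_p(A)}+o(1)=\Phi_p^2+o(1)$. ∎

**Remark 4.** The block $M_k'$ is the iteration matrix of the RK method for $A$. All results of Section 3 therefore hold for RK on consistent systems, with rows in place of columns.

## 5. Examples

We give two examples. The first uses test matrices of the form considered in [5], with prescribed singular values and random singular vectors.

**Theorem 7.** *Let $A=U\Sigma V^T$, where $U\in\mathbb R^{m\times r}$ has orthonormal columns, $\Sigma$ is a prescribed positive diagonal matrix with $\lambda_r/\lambda_1\le K$, and $V\in\mathbb R^{n\times r}$ is Haar distributed. If $(\log n)^2/r\to0$ and $r(\log n)^2/n\to0$, then $\varepsilon(A)\log(e/c(A))\to0$ in probability. Hence the conclusion of Theorem 4 holds in probability.*

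**Proof.** Let $v_j^T$ be the rows of $V$. In our coordinates, $A_{(j)}/\|A\|_F=H^{1/2}v_j$. For $\|B\|_2\le1$, the matrix $H^{1/2}(B-\operatorname{tr}(HB)I)H^{1/2}$ has trace zero and norm at most $2K/r$. Therefore
$$\varepsilon(A)\le\frac{2K}r\sup_C\sum_j|v_j^TCv_j|,$$
where $C$ ranges over the symmetric matrices with trace zero and $\|C\|_2\le1$.

Write $V=W(W^TW)^{-1/2}$, where $W$ has i.i.d. $N(0,1/n)$ entries and rows $w_j^T$. Then $\|V-W\|_F\le\|I-W^TW\|_F$, whose mean square is $r(r+1)/n$. Replacing $v_j$ by $w_j$ changes the supremum by at most $\|V-W\|_F(\|V\|_F+\|W\|_F)$, which has mean $O(r\sqrt{r/n})$.

For fixed $C$, we have $\mathbb E\sum_j|w_j^TCw_j|\le\sqrt{2r}$. By symmetrization and the contraction principle [21], with independent signs $\xi_j$,
$$\mathbb E\sup_C\sum_j|w_j^TCw_j|\le\sqrt{2r}+2\sqrt r\;\mathbb E\Big\|\sum_j\xi_jw_jw_j^T\Big\|_F\le\sqrt{2r}+2\sqrt r\sqrt{\frac{r(r+2)}n}.$$
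Hence $\mathbb E\,\varepsilon(A)=O(r^{-1/2}+\sqrt{r/n})$.

To bound $c(A)$, complete $V$ to a Haar orthogonal matrix with rows $o_j^T$, and let $H_0=H\oplus0$. The cosine between columns $j\ne l$ has modulus at least $|o_j^TH_0o_l|/\lambda_r$. Given $o_j$, the number $o_j^TH_0o_l$ is distributed as $\tau\zeta$. Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$, and
$$\tau^2=o_j^TH_0^2o_j-(o_j^TH_0o_j)^2\ge\lambda_1^2\,o_{j1}^2\,o_{jn}^2 .$$
Each of $|\zeta|$, $|o_{j1}|$ and $|o_{jn}|$ is below $n^{-3}$ with probability $O(n^{-5/2})$. A union bound gives $c(A)\ge n^{-9}/K$ with probability $1-O(n^{-1/2})$. The two estimates prove the claim. ∎

The second example shows that the inequality $\theta_1\ge\lambda_1$ has no counterpart for the other rates with the same constant.

**Theorem 8.** *Let $r=17d$ and $m=n=r^2$. Let $A=U\Sigma V^T$ with independent Haar matrices $U$ and $V$, where the singular value $1$ has multiplicity $3d$ and the singular value $\sqrt3$ has multiplicity $14d$. With probability tending to one as $d\to\infty$,*
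$$\theta_{3d+1}<0.92\,\lambda_{3d+1}\qquad\text{and}\qquad\tilde\theta_{6d+2}<0.92\,\lambda_{3d+1}.$$
*Moreover, there are a matrix of full column rank and an index $q$ for which $\theta_q<0.92\,\lambda_q$.*

**Proof.** Put $N=3d$. We have $\lambda_i=1/(45d)$ for $i\le N$ and $\lambda_i=1/(15d)$ for $i>N$, so $s_N=1/15$. At $\nu=1/(35d)$, the sum in (3) equals
$$\frac1{15}\cdot\frac92+\frac{14}{15}\cdot\frac34=1 .$$
Hence $\Phi_N=(14/15)^2$ by Lemma 2.

For small $\tau>0$, take $y_i=1-4\tau$ for $i\le N$ and $y_i=\tau$ for $i>N$. Then $\sum_iy_i=N+2d\tau$, and
$$\varphi(y)=\frac{(14-10\tau)^2+256\tau+O(\tau^2)}{225}=\Big(\frac{14}{15}\Big)^2\Big(1-\frac6{49}\tau+O(\tau^2)\Big).$$
Fix $\tau$, rounded so that $p=N+2d\tau$ is an integer. Since the rates are nondecreasing, Theorems 4 and 7 give, in probability,
$$\frac{\theta_{N+1}}{\lambda_{N+1}}\le15d\,\frac{\Theta_p-\Theta_N}{2d\tau}\le\frac{45}{49}+O(\tau)+o(1).$$
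As $45/49<0.92$, the first inequality follows for small $\tau$. It also holds for $A^T$, so Theorem 6 gives the second.

For the last assertion, fix such a matrix $A$ and let $D=\operatorname{diag}(\|A_{(j)}\|_2)$. For $t>0$, the matrix
$$A_t=\begin{bmatrix}A\\ \sqrt t\,D\end{bmatrix}$$
has full column rank and the same column probabilities as $A$. Its RGS step multiplies $x_k-x_\star$ by
$$I-\frac{e_{(j)}e_{(j)}^T(A^TA+tD^2)}{(1+t)\|A_{(j)}\|_2^2}.$$
These matrices are holomorphic in $t$ on the unit disc. Let $\gamma_l(t)$ be the limit (1) for the $l$th compound of their product.

For $t>0$, the product is similar through $A_t$ to the RGS matrix of $A_t$, so $\gamma_l(t)=-\Theta_l(A_t)$. At $t=0$, the factors fix the null space of $A$ pointwise and induce the RGS matrices of $A$ on the quotient. Put $q=n-r+N+1$. Lemma 1 gives
$$\gamma_{q-1}(0)=-\Theta_N(A),\qquad\gamma_q(0)=-\Theta_{N+1}(A),$$
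and both values are finite.

Along $k=2^i$, the expectations in (1) form a decreasing sequence of subharmonic functions of $t$. So $\gamma_{q-1}$ and $\gamma_q$ are subharmonic. A segment is non-thin at its endpoints [22, Section 3.8], which means that every subharmonic function $\gamma$ on the disc satisfies $\limsup_{t\downarrow0}\gamma(t)=\gamma(0)$. Choose $t_i\downarrow0$ with $\gamma_q(t_i)\to\gamma_q(0)$. By the upper semicontinuity of $\gamma_{q-1}$,
$$\limsup_i\theta_q(A_{t_i})=\limsup_i\big(\gamma_{q-1}(t_i)-\gamma_q(t_i)\big)\le\theta_{N+1}(A).$$
Since $\lambda_q(A_t)\to\lambda_{N+1}(A)$ as $t\downarrow0$, the matrix $A_{t_i}$ has the required property for large $i$. ∎

**Remark 5.** In this example, the mean error decays at least as fast as $(1-\lambda_{N+1})^k$ on a subspace of codimension $N$. Almost surely, no subspace of that codimension achieves even the weaker factor $(1-\lambda_{N+1})^k$ uniformly for the squared error. We have not determined whether $\theta_p\ge c\lambda_p$ holds for all matrices with some absolute constant $c>0$. Theorem 2 gives this inequality with $c=1/p$, and the proof of Theorem 8 shows that an absolute constant cannot exceed $45/49$.

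## References

[1] Y. Zhang, H. Li, Convergence directions of the randomized Gauss–Seidel method and its extension, arXiv:2105.10615 (2021).

[2] D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35 (2010) 641–654.

[3] T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009) 262–278.

[4] A. Ma, D. Needell, A. Ramdas, Convergence properties of the randomized extended Gauss–Seidel and Kaczmarz methods, SIAM J. Matrix Anal. Appl. 36 (2015) 1590–1604.

[5] K. Du, Refined upper bounds for the convergence of the randomized extended Kaczmarz and Gauss–Seidel algorithms, arXiv:1801.03250 (2018).

[6] Y. Jiao, B. Jin, X. Lu, Preasymptotic convergence of randomized Kaczmarz method, Inverse Problems 33 (2017) 125012.

[7] S. Steinerberger, Randomized Kaczmarz converges along small singular vectors, SIAM J. Matrix Anal. Appl. 42 (2021) 608–615.

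[8] L. Chen, Y. Nakatsukasa, Eigen-componentwise convergence of SGD on quadratic programming, arXiv:2411.06476 (2024).

[9] C. Paquette, K. Lee, F. Pedregosa, E. Paquette, SGD in the large: average-case analysis, asymptotics, and stepsize criticality, arXiv:2102.04396 (2021).

[10] P. J. Forrester, Asymptotics of finite system Lyapunov exponents for some random matrix ensembles, arXiv:1501.05702 (2015).

[11] Q. Dong, Lyapunov exponents for products of truncated orthogonal matrices, arXiv:2505.04928 (2025).

[12] C. W. J. Beenakker, Entropy and singular-value moments of products of truncated random unitary matrices, arXiv:2501.11085 (2025).

[13] J. H. Lee, Double-scaling limits for monitored Haar products, arXiv:2607.05693 (2026).

[14] J. F. C. Kingman, Subadditive ergodic theory, Ann. Probab. 1 (1973) 883–909.

[15] H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, Israel J. Math. 46 (1983) 12–32.

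[16] X.-H. Chen, A. P. Dempster, J. S. Liu, Weighted finite population sampling to maximize entropy, Biometrika 81 (1994) 457–469.

[17] J. Bardeen, L. N. Cooper, J. R. Schrieffer, Theory of superconductivity, Phys. Rev. 108 (1957) 1175–1204.

[18] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA (2012) 373–387.

[19] F. G. S. L. Brandão, A. W. Harrow, Product-state approximations to quantum states, Comm. Math. Phys. 342 (2016) 47–80.

[20] L. Gurvits, Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all, Electron. J. Combin. 15 (2008) R66.

[21] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[22] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
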